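# A Short Inductive Proof of Rosenthal's Convergence Bound for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1995) bounded the total variation distance to stationarity of a Markov chain that has a $k_0$-step minorization condition on a set $R$ and a bivariate geometric drift condition off $R\times R$. We prove his bound, with its constants and for every $k_0$, by one induction on the number of iterations. The induction step consists of two integrations. It needs no coupled process, return times, count of visits or supermartingale. The same induction gives the sharper bound of Rosenthal (2002) for $k_0=1$.

**Keywords.** Markov chain Monte Carlo; Minorization condition; Drift condition; Total variation distance; Convergence rate.

## 1. Introduction.

A Markov chain Monte Carlo algorithm is stopped after finitely many iterations, so its output has only approximately the intended distribution. Drift and minorization conditions are a standard way to bound the error in advance. One of the best known bounds of this kind is Theorem 5 of Rosenthal (1995), which we call *Rosenthal's theorem*.

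The original proof couples two copies of the chain and estimates exponential moments of their successive return times to a small set. Roberts and Tweedie (1999) sharpened the constants. Rosenthal (2002) and Douc, Moulines and Rosenthal (2004) replaced the return times by a supermartingale, for one-step minorization. Roberts and Rosenthal (2004) present that argument with multi-step minorization. It is the simplest earlier proof that we know.

There are also other routes to explicit bounds. Meyn and Tweedie (1994) and Baxendale (2005) use renewal theory. Hairer and Mattingly (2011) and Qin (2024, Theorem 1.3.5) give short contraction arguments. These two assume one-step minorization and a drift function of one variable, and their bounds have a different form from Rosenthal's.

In this paper we observe that Rosenthal's inequality can serve as its own induction hypothesis. It has two parameters, the time $k$ and a free parameter $j$, and we prove it for all $j$ at once. When one of the two starting points is outside $R$, the drift condition deduces the case $(k,j)$ from the case $(k-1,j)$. When both are in $R$, the minorization condition deduces it from the case $(k-k_0,j-1)$. Our contribution is this proof; we do not claim new convergence rates.

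Section 2 sets out the hypotheses. Section 3 states the bound (Theorem 1) and Rosenthal's theorem (Corollary 2). Section 4 compares the proof with earlier ones, and section 5 gives two examples. Section 6 treats a drift condition on a single chain. The proofs, which rely on no earlier results of the subject, are in the Appendix.

## 2. Minorization and drift conditions.

Let $P(x,dy)$ be a transition kernel on a measurable space $\mathcal X$. All sets and functions below are measurable. For probability measures we write $\|\nu-\mu\|_{\rm var}=\sup_F\,(\nu(F)-\mu(F))$. The integer part of $r$ is $[r]$, and $0^0=1$.

The *minorization condition* asks for a set $R\subseteq\mathcal X$, an integer $k_0\ge1$, a number $0<\epsilon\le1$ and a probability measure $Q$ such that

$$(*)\qquad P^{k_0}(x,\cdot)\ \ge\ \epsilon\,Q(\cdot),\qquad x\in R .$$

Thus for $x\in R$ we can write $P^{k_0}(x,\cdot)=\epsilon Q+(1-\epsilon)S_x$, with $S_x$ a probability measure. (If $\epsilon=1$, take $S_x=Q$.)

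To each fixed $(x,y)$ we attach one random pair $(X',Y')$, with expectation $E_{x,y}$.

**(a)** If $(x,y)\notin R\times R$, let $X'\sim P(x,\cdot)$ and $Y'\sim P(y,\cdot)$ be independent.

**(b)** If $(x,y)\in R\times R$, let $T$ be an event of probability $1-\epsilon$. Given $T$, let $X'\sim S_x$ and $Y'\sim S_y$ be independent. Given its complement, let $X'=Y'\sim Q$. Then $X'\sim P^{k_0}(x,\cdot)$ and $Y'\sim P^{k_0}(y,\cdot)$.

The *drift condition* asks for a function $h:\mathcal X\times\mathcal X\to[1,\infty)$ and a number $\alpha>1$ such that

$$(**)\qquad E_{x,y}\,h(X',Y')\ \le\ \alpha^{-1}h(x,y),\qquad (x,y)\notin R\times R .$$

Rosenthal states his hypotheses in terms of a joint chain $(X^{(k)},Y^{(k)})$, but they involve only its first move. Our pair is his $(X^{(1)},Y^{(1)})$ in case (a), and his $(X^{(k_0)},Y^{(k_0)})$ in case (b). He writes out the construction only for $k_0=1$. Case (b) is its standard $k_0$-step form, as in Roberts and Rosenthal (2004).

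## 3. Bounding the distance to stationarity.

**Theorem 1.** *Assume $(*)$ and $(**)$. Let $A\ge\alpha^{-k_0}$ be a finite constant such that*

$$E_{x,y}\big(h(X',Y')\,\mathbf 1_T\big)\ \le\ A,\qquad (x,y)\in R\times R .$$

*Let $X^{(0)}\sim\nu$ and $Y^{(0)}\sim\mu$ have any joint distribution. Then for every integer $k\ge0$ and every real $j\ge0$,*

$$\|\nu P^k-\mu P^k\|_{\rm var}\ \le\ (1-\epsilon)^{[j]}\ +\ \alpha^{-k+jk_0-1}A^{j-1}\,E\,h(X^{(0)},Y^{(0)}) .$$

Dropping the indicator $\mathbf 1_T$ and taking $\mu$ stationary gives Rosenthal's theorem.

**Corollary 2** (Rosenthal, 1995, Theorem 5). *Assume $(*)$ and $(**)$, let $\pi$ be a stationary distribution, and put*

$$A=\sup_{(x,y)\in R\times R}E_{x,y}\,h(X',Y') .$$

*Then for every initial distribution $\nu$, every integer $k\ge0$ and every real $j>0$,*

$$\|\nu P^k-\pi\|_{\rm var}\ \le\ (1-\epsilon)^{[j/k_0]}\ +\ \alpha^{-k+jk_0-1}A^{j-1}\,E_{\nu\times\pi}\,h(X^{(0)},Y^{(0)}) .$$

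**Remarks.**

1. The smallest constant allowed in Theorem 1 is $A=\alpha^{-k_0}B$, where
$$B=\max\Big\{1,\ \alpha^{k_0}(1-\epsilon)\sup_{x,y\in R}\iint h\;dS_x\,dS_y\Big\}.$$
If $B$ is finite, the bound becomes
$$(1-\epsilon)^{[j]}+\alpha^{k_0-1}\,\alpha^{-k}B^{j-1}\,E\,h(X^{(0)},Y^{(0)}).$$
For $k_0=1$ this is the bound of Rosenthal (2002), which includes the improvement of Roberts and Tweedie (1999).

2. From (a) and (b), the proof uses only the marginal laws of $X'$ and $Y'$, the probability of $T$, and the equality $X'=Y'$ off $T$. So the independent draws may be replaced by any joint draws, $Q$ may depend on $(x,y)$, and $R\times R$ may be replaced by any set of pairs. Douc et al. (2004) allow the same freedom when $k_0=1$. We need neither measurable dependence of these choices on $(x,y)$, nor any hypothesis at pairs with $x=y$, where the inequality being proved is trivial.

## 4. Comparison with earlier proofs.

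The supermartingale proof has the following steps.

1. Construct a joint process that records whether coupling has occurred, check its marginal laws at all times, and apply the coupling inequality.
2. Count the coupling attempts made before time $k$, and split according to whether there are at least $j$ of them.
3. Show that $j$ attempts all fail with probability at most $(1-\epsilon)^j$.
4. Build a supermartingale from $h$, the time, the count and the coupling indicator, and use it to bound the probability of being uncoupled after fewer than $j$ attempts.
5. If $k_0>1$, fill in the states skipped during an attempt, and leave visits during an attempt out of the count.

Our proof keeps only the two one-move estimates that verify the supermartingale property in step 4. They now yield both terms of the bound together, and the case $k_0>1$ needs no extra argument. Of step 1, only the single pair $(X',Y')$ remains, and that is already needed to state the hypotheses.

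The induction can be read as the earlier argument run backwards in time, with $j$ the number of attempts still to be made. In that sense the mechanism is Rosenthal's.

The device of comparing $P^kf(x)$ with $P^kf(y)$, so that the common part $\epsilon Q$ cancels, is classical under Doeblin's condition. Hairer and Mattingly (2011) combine it with a drift condition by tuning a weighted norm until $P$ contracts it. Brown and Khare (2026) use it in a recursion for chains whose drift function satisfies $\sup_x PV(x)<\infty$. Here no norm is introduced and no parameter is tuned, because the induction moves from one value of $j$ to another. We have not found this induction in the literature.

## 5. Examples.

**Example #1. Doeblin's condition.** Suppose $(*)$ holds with $R=\mathcal X$. Then $(**)$ is vacuous, so we may take $h\equiv1$, $A=1$ and any $\alpha>1$. For $j=[k/k_0]$, the second term in Theorem 1 is at most $\alpha^{-1}$. Letting $\alpha\to\infty$ recovers the classical bound

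$$\|\nu P^k-\mu P^k\|_{\rm var}\le(1-\epsilon)^{[k/k_0]} .$$

**Example #2. The factor $\alpha^{k_0-1}$.** Let $k_0\ge2$, and let the chain on $\mathcal X=\{0,1,\dots,k_0\}$ move deterministically from $x$ to $\max(x-1,0)$. Then $\pi=\delta_0$. The hypotheses hold with $R=\mathcal X$, $Q=\delta_0$, $h\equiv1$, any $0<\epsilon\le1$ and any $\alpha>1$.

Start at $k_0$, and take $k=k_0-1$ and $j=1$. The distance to $\pi$ is $1$. Theorem 1 gives $(1-\epsilon)+1$, which is exact when $\epsilon=1$. Without the factor $\alpha^{k_0-1}$ in Remark 1, the bound would be $(1-\epsilon)+\alpha^{1-k_0}$, which is less than $1$ for large $\alpha$.

So this factor cannot simply be dropped. It is present in Rosenthal's theorem, but is omitted in some later statements, such as Theorem 2 in the arXiv version of Jiang et al. (2021).

## 6. A drift condition on a single chain.

Applications usually rely on the following special case. We make explicit the assumption $\lambda\ge0$, which the original proof also uses.

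**Corollary 3** (Rosenthal, 1995, Theorem 12). *Let $\pi$ be a stationary distribution. Suppose that $V:\mathcal X\to[0,\infty)$ satisfies $PV\le\lambda V+b$, where $0\le\lambda<1$ and $0\le b<\infty$. Suppose also that $(*)$ holds with $k_0=1$ and $R=\{V\le d\}$, for some $d>2b/(1-\lambda)$. Put*

$$\alpha^{-1}=\frac{1+2b+\lambda d}{1+d}<1,\qquad A=1+2(\lambda d+b).$$

*Then for every initial distribution $\nu$, every integer $k\ge0$ and every $0<r<1$,*

$$\|\nu P^k-\pi\|_{\rm var}\ \le\ (1-\epsilon)^{rk}+\big(\alpha^{-(1-r)}A^r\big)^k\Big(1+\frac b{1-\lambda}+E_\nu V\Big).$$

## 7. Conclusions.

Under its original minorization and drift conditions, Rosenthal's theorem follows from the Chapman–Kolmogorov equation and one induction. Each condition is used once in the induction step, and one-step and multi-step minorization are handled by the same lines.

## Appendix: Proofs.

**Proof of Theorem 1.** Fix a set $F\subseteq\mathcal X$, and put

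$$u_k(x,y)=P^k(x,F)-P^k(y,F),\qquad c_{k,j}=\alpha^{-k+jk_0-1}A^{j-1}.$$

We show by strong induction on $k$ that

$$(1)\qquad u_k(x,y)\ \le\ (1-\epsilon)^{[j]}+c_{k,j}\,h(x,y)\qquad\text{for all }x,y\text{ and all }j\ge0 .$$

Since $u_k\le1$, this holds if $j<1$. It also holds if $j\ge1$ and $k<k_0$, since then $c_{k,j}=\alpha^{k_0-1-k}(\alpha^{k_0}A)^{j-1}\ge1$ and $h\ge1$. So let $j\ge1$ and $k\ge k_0$.

If $(x,y)\notin R\times R$, the marginal laws in (a) give $u_k(x,y)=E_{x,y}\,u_{k-1}(X',Y')$. By (1) for $(k-1,j)$ and by $(**)$,

$$u_k(x,y)\ \le\ (1-\epsilon)^{[j]}+c_{k-1,j}\,\alpha^{-1}h(x,y)\ =\ (1-\epsilon)^{[j]}+c_{k,j}\,h(x,y).$$

If $(x,y)\in R\times R$, the marginal laws in (b) give $u_k(x,y)=E_{x,y}\,u_{k-k_0}(X',Y')$. The integrand vanishes off $T$, because $X'=Y'$ there. Integrating (1) for $(k-k_0,j-1)$ over $T$,

$$u_k(x,y)\ \le\ (1-\epsilon)(1-\epsilon)^{[j]-1}+c_{k-k_0,j-1}\,A\ =\ (1-\epsilon)^{[j]}+c_{k,j}.$$

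As $h\ge1$, this proves (1).

Finally, $\nu P^k(F)-\mu P^k(F)=E\,u_k(X^{(0)},Y^{(0)})$. Apply (1) and take the supremum over $F$. ∎

**Proof of Corollary 2.** The set $R$ is nonempty, since otherwise $(**)$ would give $\inf h\le\alpha^{-1}\inf h$. Hence $A\ge1$. If $A$ is finite, apply Theorem 1 with $(X^{(0)},Y^{(0)})\sim\nu\times\pi$, and use $[j]\ge[j/k_0]$.

If $A=\infty$, the statement has content only for $j=1$, where $A^0=1$. Run the same induction with $j=1$ throughout. On $R\times R$, use $u_{k-k_0}\le1$ on $T$ to get $u_k\le1-\epsilon$ directly. ∎

**Proof of Corollary 3.** Take $h(x,y)=1+V(x)+V(y)$. Off $R\times R$ we have $h\ge1+d$, so

$$E_{x,y}\,h(X',Y')\ \le\ \lambda h(x,y)+1-\lambda+2b\ \le\ \Big(\lambda+\frac{1-\lambda+2b}{1+d}\Big)h(x,y)\ =\ \alpha^{-1}h(x,y).$$

On $R\times R$ we have $E_{x,y}\,h(X',Y')\le1+2(\lambda d+b)=A$. Apply Theorem 1 with $\mu=\pi$ and $j=rk+1$, noting that $[j]\ge rk$.

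It remains to show that $E_\pi V\le b/(1-\lambda)$. We use a standard truncation (see Qin, 2024, Theorem 1.3.4). Iterating the drift inequality gives $P^mV\le\lambda^mV+b/(1-\lambda)$. By stationarity, for every $n>0$,

$$E_\pi\min(V,n)\ =\ E_\pi\,P^m\big(\min(V,n)\big)\ \le\ E_\pi\min\Big(\lambda^mV+\frac b{1-\lambda},\ n\Big).$$

Let $m\to\infty$ by bounded convergence, and then $n\to\infty$ by monotone convergence. ∎
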